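\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}

\DeclareMathOperator\Tr{Tr}
\DeclareMathOperator\Cay{Cay}
\DeclareMathOperator\Sym{Sym}
\DeclareMathOperator\Alt{Alt}
\DeclareMathOperator\rank{rank}
\newcommand\ZZ{\mathbb Z}
\newcommand\QQ{\mathbb Q}
\newcommand\CC{\mathbb C}
\newcommand\UU{\mathbb U}
\newcommand\ii{\mathrm i}
\newcommand\dd{\mathrm d}
\newcommand\eps{\varepsilon}
\newcommand\pdet{\det\nolimits'}
\newcommand\conv{\xrightarrow[n\to\infty]{}}

\title{Almost nilpotent Cayley digraphs of large girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
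Dadoun and Oliveira Santos proved that the star moments of $d$-regular digraphs with few short cycles converge to those of the $d$-regular directed tree. We show that this cannot be upgraded to a convergence of eigenvalues, even for Cayley digraphs of finite simple groups. Given $d\ge2$ and $g\ge1$, every alternating or symmetric group of large enough degree~$n$ has a connected $d$-regular Cayley digraph of undirected girth greater than~$g$ whose proportion of non-zero eigenvalues is exponentially small in~$n$. Letting $g$ grow slowly, the limiting spectral distribution is~$\delta_0$ instead of the oriented Kesten--McKay law. We obtain the same limit along a cofinal chain of finite quotients of the free group, for which the smallest singular value is polynomially bounded below at each non-integral Gaussian rational shift. The proofs rest on a variant of Ducci's game over the Eisenstein integers.
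\end{abstract}

\maketitle

\section{Introduction}
The eigenvalue distribution of a large undirected graph of bounded degree can be read from its short closed walks. This is the principle behind McKay's theorem~\cite{McKay}: along \emph{every} sequence of $d$-regular graphs with few short cycles, the empirical spectral distribution (ESD) tends to the spectral measure of the $d$-regular tree. Randomness is only needed to produce such sequences.

For digraphs, the counting part of this argument was carried out by Dadoun and Oliveira Santos~\cite{DOS}. Fix $d\ge2$, write $[d]:=\{1,\ldots,d\}$, and let $F_d$ be the free group on $e_1,\ldots,e_d$. Its Cayley digraph is the $d$-regular directed tree~$T_d$. By \cite[Theorem~2]{DOS}, if $A_n$ is the adjacency matrix of a $d$-regular digraph on a set~$V_n$ having $o(|V_n|)$ cycles of each fixed length, orientations being ignored, then
\begin{equation}\label{eq:star}
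 \frac1{|V_n|}\Tr A_n^{w_1}\cdots A_n^{w_k}\conv
 M_d(w):=\#\bigl\{(i_1,\ldots,i_k)\in[d]^k:e_{i_1}^{w_1}\cdots e_{i_k}^{w_k}=1\bigr\}
\end{equation}
for each word $w\in\{1,*\}^k$, where $e_i^*:=e_i^{-1}$. The star moments $M_d(w)$ determine the Brown measure of~$T_d$. It was computed by Haagerup and Larsen~\cite{HL} and is called the oriented Kesten--McKay law:
\begin{equation}\label{eq:okm}
 \mu_{T_d}(\dd z)=\frac{d^2(d-1)}{\pi(d^2-|z|^2)^2}\,\mathbf 1_{\{|z|\le\sqrt d\}}\,\dd z.
\end{equation}
That the ESD of a \emph{uniformly random} $d$-regular digraph tends to~$\mu_{T_d}$ was conjectured in~\cite{BC} and, following work of Basak--Dembo~\cite{BD} and Adhikari--Dembo~\cite{AD}, recently proved by He and Huang~\cite{HH}.

In this note we ask whether symmetry can take the place of randomness. Star moments do not control eigenvalues in general, since deleting one arc of a long directed cycle sends its whole spectrum to~$0$. That example relies on a defect at a few exceptional vertices, and a Cayley digraph has no exceptional vertex. For a finite group~$G$ and $\mathbf s=(s_1,\ldots,s_d)\in G^d$, let $\Cay(G,\mathbf s)$ be the digraph on~$G$ with an arc $(x,i)$ from $x$ to~$xs_i$ for all $x\in G$ and $i\in[d]$. Its \emph{girth} is the length of a shortest non-empty reduced word in $s_1^{\pm1},\ldots,s_d^{\pm1}$ which equals~$1$. If the girth exceeds~$g$, then the two sides of~\eqref{eq:star} are \emph{equal} for all words of length at most~$g$. We show that the spectrum may nevertheless collapse to a point. Eigenvalues are always counted with algebraic multiplicity.

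\begin{theorem}[Alternating and symmetric groups]\label{thm:sym}
For all $d\ge2$ and $g\ge1$ there exist $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $G\in\{\Alt(n),\Sym(n)\}$, then $G$ has a generating $d$-tuple~$\mathbf s$ such that $\Cay(G,\mathbf s)$ has girth greater than~$g$ and at most $\exp(-cn)\,|G|$ non-zero eigenvalues.
\end{theorem}

\noindent
If $g$ tends to infinity slowly enough with~$n$, we thus get connected Cayley digraphs of simple groups which converge locally to~$T_d$, and whose ESDs converge to~$\delta_0$ in total variation.

Two further hypotheses might be expected to restore the law~\eqref{eq:okm}. One is that the digraphs form a tower of coverings, as in L\"uck's approximation theorem~\cite{Lueck}. The other is a lower bound on the smallest singular value $s_{\min}(A_n-z)$, the quantity singled out at the end of~\cite{DOS}. Our second result shows that a tower with a polynomial bound at a dense set of shifts can still fail.

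\begin{theorem}[Towers of Cayley digraphs]\label{thm:tower}
For every $d\ge2$ there are normal subgroups $N_1\supseteq N_2\supseteq\cdots$ of finite index in~$F_d$, such that each subgroup of finite index contains some~$N_n$, with the following properties. The Cayley digraphs of $G_n:=F_d/N_n$ with respect to $e_1,\ldots,e_d$ have girth tending to infinity, and their adjacency matrices~$A_n$ satisfy:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the number of non-zero eigenvalues of $A_n$ is $o(|G_n|)$;
\item for each $z\in\QQ(\ii)\setminus\ZZ[\ii]$ there is $K=K(d,z)$ such that $s_{\min}(A_n-z)\ge|G_n|^{-K}$ for all~$n$.
\end{enumerate}
\end{theorem}

This has a consequence in McKay's undirected setting. Let $\pdet X$ be the product of the non-zero singular values of a matrix~$X$, and let $\nu_D$ be the spectral measure of the undirected $D$-regular tree.

\begin{theorem}[Determinants]\label{thm:det}
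For every $d\ge2$, the tower in Theorem~\ref{thm:tower} can be chosen so that
\[
 \pdet(I+A_n)^{1/|G_n|}\conv1,
 \qquad\text{whereas}\qquad
 \exp\int\log|x|\,\nu_{d+1}(\dd x)=\frac{d^{d/2}}{(d+1)^{(d-1)/2}}>1,
\]
and so that the bipartite graphs with biadjacency matrices $I+A_n$ are undirected $(d+1)$-regular Cayley graphs with girth tending to infinity.
\end{theorem}

\noindent
Hence McKay's theorem does not extend to the test function $\log|x|$, even for Cayley graphs and after discarding the zero eigenvalues. The limit~$1$ is the smallest that integer matrices allow. The constant on the right is the Fuglede--Kadison determinant of $1+e_1+\cdots+e_d$, so determinant approximation \cite[Question~13.52]{Lueck} fails for this element along our tower.

Almost nilpotent group ring elements are known in groups which satisfy short relations. In the lamplighter group $\ZZ_d\wr\ZZ$, the $k$-th power of a suitable sum of $d$ generators has normalized rank~$d^{-k}$; this structure underlies the computations of Grigorchuk--\.Zuk~\cite{GZ} and Dicks--Schick~\cite{DS}. The work closest to ours is that of Boschheidgen~\cite{Bosch}. He showed that in the Heisenberg group modulo~$p^n$, with $p$ an odd prime, the proportion of zero eigenvalues of the difference of the two generators tends to $p/(p+1)$. Kammeyer~\cite{Kam} deduced a counterexample to determinant approximation, and we pass from nilpotency to Theorem~\ref{thm:det} by his argument. All these examples have bounded girth, so they do not approximate~$T_d$.

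We borrow from the lamplighter literature the Fourier transform which turns lamps into independent random weights; see for instance~\cite{KV}. In $\ZZ_d\wr\ZZ$, such weights cancel in a single step. In a digraph of large girth no short cancellation is available. Our main observation, Lemma~\ref{lem:zero}, is that a long one always is: the arcs of \emph{any} finite Cayley digraph of degree $d\ge2$ can be weighted by sixth roots of unity in finitely many ways so that the product of the weighted adjacency matrices vanishes.

Theorems~\ref{thm:sym} and~\ref{thm:tower} are proved in Section~\ref{sec:constructions}. In Section~\ref{sec:det} we prove Theorem~\ref{thm:det} and return to the oriented Kesten--McKay law.

\section{Combinatorial constructions}\label{sec:constructions}
\subsection{Weighted adjacency matrices with zero product.}
Throughout, $\ZZ_k:=\ZZ/k\ZZ$, $\omega:=\exp(\ii\pi/3)$ and $\UU_6:=\langle\omega\rangle$. We start with a fact from plane geometry.

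\begin{lemma}\label{lem:plane}
Let $z_1,\ldots,z_r$ be non-zero complex numbers of modulus at most~$m$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $r\ge1$, there are $\zeta_1,\ldots,\zeta_r\in\UU_6$ with $0<|\zeta_1z_1+\cdots+\zeta_rz_r|\le m$.
\item If $r\ge2$, there are $\zeta_1,\ldots,\zeta_r\in\UU_6$ with $|\zeta_1z_1+\cdots+\zeta_rz_r|<m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $0<|z|,|z'|\le m$. For at least two values of $\zeta\in\UU_6$, the argument of $\zeta z'/z$ lies in $[2\pi/3,4\pi/3]$, and then
\[
 |z+\zeta z'|^2\le|z|^2+|z'|^2-|z||z'|\le m^2.
\]
At most one of these values makes $z+\zeta z'$ vanish, so (a) follows by induction on~$r$. For at least one~$\zeta$ the argument lies in $[5\pi/6,7\pi/6]$, and then the first inequality is strict. To get~(b), apply this with $z':=z_r$ and with $z$ the combination of $z_1,\ldots,z_{r-1}$ given by~(a).
\end{proof}

Let $Q$ be a finite group and $q_1,\ldots,q_d\in Q$. A \emph{twist} is a function $\sigma:Q\times[d]\to\UU_6$, that is, a weighting of the arcs of $\Cay(Q,\mathbf q)$. It is \emph{normalized} if $\sigma(x,1)=1$ for all $x\in Q$. Its matrix is
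\[
 A_\sigma(x,y):=\sum_{i:\,xq_i=y}\sigma(x,i),\qquad x,y\in Q.
\]

\begin{lemma}[A vanishing product]\label{lem:zero}
There are normalized twists $\rho_0,\ldots,\rho_{\ell-1}$ such that
\[
 A_{\rho_0}A_{\rho_1}\cdots A_{\rho_{\ell-1}}=0.
\]
\end{lemma}
\begin{proof}
Consider the one-player game on row vectors $f\in\ZZ[\omega]^Q$ in which a move replaces $f$ by $fA_\sigma$ for some normalized twist~$\sigma$. We claim that $0$ can be reached from every~$f$. We have
\begin{equation}\label{eq:move}
 (fA_\sigma)(y)=\sum_{i=1}^d\sigma(yq_i^{-1},i)\,f(yq_i^{-1}).
\end{equation}
Each arc has a single endpoint, so the $d$ coefficients in~\eqref{eq:move} can be chosen separately for each~$y$. Dividing them by the first one does not affect the modulus of the sum. Since only moduli will matter, we may ignore the normalization.

Let $f\ne0$ have support~$X$, and let $r(y)$ be the number of non-zero terms in~\eqref{eq:move}, that is, the number of $i\in[d]$ with $y\in Xq_i$.
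\begin{itemize}
\item Suppose that $r(y_0)=1$ for some~$y_0$. Apply Lemma~\ref{lem:plane}(a) at every $y$ with $r(y)\ge1$. Then $\|fA_\sigma\|_\infty\le\|f\|_\infty$, and the support of $fA_\sigma$ is $\bigcup_iXq_i$. As $d\ge2$, some $Xq_j$ does not contain~$y_0$. The new support therefore has more than $|Xq_j|=|X|$ elements.
\item Otherwise, apply Lemma~\ref{lem:plane}(b) at every $y$ with $r(y)\ge2$. The remaining coordinates vanish, so $\|fA_\sigma\|_\infty<\|f\|_\infty$.
\end{itemize}
The first case cannot occur $|Q|$ times in a row. The second can occur only finitely often, because $\|f\|_\infty^2$ is a non-negative integer which never increases. This proves the claim.

Now start from the identity matrix and annihilate its rows one after the other by right multiplications. At each stage the entries lie in~$\ZZ[\omega]$, so the claim applies to the next row, and rows which are already zero remain so.
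\end{proof}

For $d=2$, with signs in place of sixth roots of unity, the natural move replaces two integers by the difference of their absolute values. On a cyclic group this is Ducci's game~\cite{CM}; see also Remark~\ref{rem:two}.

\subsection{Towers of Cayley digraphs.}
A long sequence of independent uniform twists is very likely to contain the pattern $\rho_0,\ldots,\rho_{\ell-1}$. We now produce a single Cayley digraph whose adjacency matrix encodes all sequences of a given length. For a group~$R$, we write $R^6$ for the subgroup generated by its sixth powers.

\begin{lemma}\label{lem:cover}
Let $Q$ be a finite group, $q_1,\ldots,q_d\in Q$ and $\eps>0$. Let $R$ be the kernel of the morphism $F_d\to Q\times\ZZ_k$ given by $e_i\mapsto(q_i,1)$, and let $v$ be its index. Let $A$ be the adjacency matrix of the Cayley digraph of $G:=F_d/[R,R]R^6$. Then $6^v\le|G|<\infty$. Moreover, if $k$ is large enough, some direct sum of copies of~$A$ is unitarily equivalent to a direct sum of $v\times v$ blocks such that:
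\begin{enumerate}[label=\textup{(\alph*)}]
\item each block is a sum of $d$ monomial matrices with non-zero entries in~$\UU_6$;
\item the proportion of blocks which are not nilpotent is at most~$\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Schreier's formula, $R$ is free of rank $(d-1)v+1$. Hence $|G|=v\,6^{(d-1)v+1}\ge6^v$.

We use the Magnus embedding~\cite{Magnus}. Put $\Gamma:=Q\times\ZZ_k$ and $\gamma_i:=(q_i,1)$. Let $\Gamma$ act on $V:=\ZZ_6^{\Gamma\times[d]}$ by $x\cdot\delta_{(y,i)}:=\delta_{(xy,i)}$. In $W:=V\rtimes\Gamma$, the elements $s_i:=(\delta_{(1,i)},\gamma_i)$ satisfy
\begin{equation}\label{eq:wreath}
 (\lambda,x)\,s_i=(\lambda+\delta_{(x,i)},\,x\gamma_i).
\end{equation}
Thus the image in $W$ of a word records the endpoint of the path that it traces from~$1$ in $\Cay(\Gamma,\boldsymbol\gamma)$, together with the signed number of traversals of each arc modulo~$6$. The image is trivial exactly when this path is closed and null-homologous with coefficients in~$\ZZ_6$. The fundamental group of the component of~$1$ is~$R$, so the kernel of $F_d\to W$ is $[R,R]R^6$. It follows that $\Cay(W,\mathbf s)$ is a disjoint union of copies of the Cayley digraph of~$G$.

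The characters of $V$ are the maps $\lambda\mapsto\sigma^\lambda:=\prod_{x,i}\sigma(x,i)^{\lambda(x,i)}$, where $\sigma:\Gamma\times[d]\to\UU_6$. The space $\ell^2(W)$ is the orthogonal sum over~$\sigma$ of the spaces of functions $(\lambda,x)\mapsto\sigma^\lambda\phi(x)$, with $\phi\in\ell^2(\Gamma)$. By~\eqref{eq:wreath}, the adjacency matrix acts on such a space as
\[
 (B_\sigma\phi)(x)=\sum_{i=1}^d\sigma(x,i)\,\phi(x\gamma_i).
\]
Each $B_\sigma$ splits along the components of $\Cay(\Gamma,\boldsymbol\gamma)$ into $|\Gamma|/v$ blocks of size~$v$, and these satisfy~(a).

Finally, view $\sigma$ as a sequence of twists $(\sigma_j)_{j\in\ZZ_k}$ of~$Q$. With respect to the layers $Q\times\{j\}$, the matrix $B_\sigma$ has $A_{\sigma_j}$ in position $(j,j+1)$ and zeros elsewhere. So $B_\sigma^{2k}$ is block diagonal, and each of its diagonal blocks contains $A_{\sigma_0}\cdots A_{\sigma_{k-1}}$ as a factor. By Lemma~\ref{lem:zero}, $B_\sigma$ is nilpotent as soon as
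\[
 (\sigma_{h\ell},\ldots,\sigma_{h\ell+\ell-1})=(\rho_0,\ldots,\rho_{\ell-1})
 \qquad\text{for some }0\le h<\lfloor k/\ell\rfloor.
\]
The proportion of $\sigma$ for which this fails is $(1-6^{-d|Q|\ell})^{\lfloor k/\ell\rfloor}$. It tends to~$0$ as $k\to\infty$, since $\ell$ does not depend on~$k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tower}]
Let $J_n$ be the intersection of the finitely many subgroups of~$F_d$ with index at most~$n$. It is a characteristic subgroup of finite index. Set $N_0:=F_d$. Given $N_{n-1}$, apply Lemma~\ref{lem:cover} to $Q:=F_d/(N_{n-1}\cap J_n)$, with the images of the $e_i$ and with $\eps:=1/n$, and set $N_n:=[R,R]R^6$. This is a normal subgroup of finite index contained in $N_{n-1}\cap J_n$. Since $F_d$ is residually finite, $\bigcap_nN_n=\{1\}$, and the girth tends to infinity. Property~(i) follows from Lemma~\ref{lem:cover}(b).

For (ii), write $z=\alpha/b$ with $\alpha\in\ZZ[\ii]$ and $b$ a positive integer, and put $\Lambda:=bd+|\alpha|$. Let $B$ be one of the $v\times v$ blocks. Its eigenvalues are algebraic integers and $z$ is not. Hence $\det(bB-\alpha)$ is a non-zero algebraic integer in the quartic field $\QQ(\omega,\ii)$. By Lemma~\ref{lem:cover}(a), all Galois conjugates of the matrix $bB-\alpha$ have operator norm at most~$\Lambda$. The field norm of the determinant is at least~$1$ in absolute value, so $|\det(bB-\alpha)|\ge\Lambda^{-3v}$. Consequently,
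\[
 s_{\min}(B-z)\ge\frac{|\det(bB-\alpha)|}{b\,\Lambda^{v-1}}\ge\Lambda^{-4v}\ge|G_n|^{-4\log_6\Lambda},
\]
where we used $|G_n|\ge6^v$. Taking the minimum over the blocks gives~(ii).
\end{proof}

\subsection{Alternating and symmetric groups.}
The preceding proof relies on a large abelian normal subgroup. To reach simple groups, we need a version in which the lamps are only required to commute over a finite range. Fix $Q$, $q_1,\ldots,q_d$ and $\rho_0,\ldots,\rho_{\ell-1}$ as in Lemma~\ref{lem:zero}.

\begin{lemma}\label{lem:lamps}
Let $H$ be a group containing~$Q$, let $t\in H$ commute with~$Q$, and let $C\le H$ be a finite subgroup normalized by~$Q$. Let $c_1,\ldots,c_d\in C$ and $k\ge1$. Suppose that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the subgroups $C_j:=t^jCt^{-j}$, $0\le j<k$, generate their direct product;
\item for every normalized twist $\sigma$ there is a morphism $\chi_\sigma:C\to\UU_6$ such that $\chi_\sigma(xc_ix^{-1})=\sigma(x,i)$ for all $x\in Q$ and $i\in[d]$.
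\end{enumerate}
Put $s_i:=c_iq_it$ and $a:=s_1+\cdots+s_d\in\CC[H]$. Then $a^k=Ea^k$ for a self-adjoint idempotent $E\in\CC[H]$ whose coefficient at~$1$ is
\[
 \eta:=\bigl(1-|C|^{-\ell}\bigr)^{\lfloor k/\ell\rfloor}.
\]
If $H$ is finite, then $\Cay(H,\mathbf s)$ has at most $\eta|H|$ non-zero eigenvalues.
\end{lemma}
\begin{proof}
For $0\le j<k$, define a $Q\times Q$ matrix with entries in $\CC[C_j]$ by
\[
 B_j(x,y):=\sum_{i:\,xq_i=y}t^jxc_ix^{-1}t^{-j}.
\]
Since $t$ commutes with $Q$, we have $xt^ja=\sum_yB_j(x,y)\,yt^{j+1}$ for all $x\in Q$. By induction,
\begin{equation}\label{eq:power}
 a^k=\sum_{y\in Q}(B_0\cdots B_{k-1})(1,y)\,yt^k.
\end{equation}
Extend $(\rho_j)$ periodically with period~$\ell$, and let
\[
 p_j:=\frac1{|C|}\sum_{c\in C}\overline{\chi_{\rho_j}(c)}\;t^jct^{-j}.
\]
By (a), these are central self-adjoint idempotents of $\CC[C_0\times\cdots\times C_{k-1}]$. They satisfy $p_j\,t^jct^{-j}=\chi_{\rho_j}(c)\,p_j$ for $c\in C$, so $p_jB_j=p_jA_{\rho_j}$ by~(b). For $0\le h<\lfloor k/\ell\rfloor$, the idempotent $P_h:=p_{h\ell}\cdots p_{h\ell+\ell-1}$ therefore satisfies
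\[
 P_h\,B_{h\ell}\cdots B_{h\ell+\ell-1}=P_h\,A_{\rho_0}\cdots A_{\rho_{\ell-1}}=0.
\]
As $P_h$ commutes with the entries of every $B_j$, \eqref{eq:power} gives $P_ha^k=0$. Thus $a^k=Ea^k$ with $E:=\prod_h(1-P_h)$. Each $1-P_h$ has coefficient $1-|C|^{-\ell}$ at~$1$, and these elements involve disjoint sets of direct factors. So the coefficient of $E$ at~$1$ is~$\eta$.

If $H$ is finite, the algebra morphism $b\mapsto(b(x^{-1}y))_{x,y\in H}$ sends $a$ to the adjacency matrix~$A$, and sends $E$ to a projection of trace $\eta|H|$. The number of non-zero eigenvalues of~$A$ is then at most $\rank A^k\le\eta|H|$.
\end{proof}

We shall realize the lamps as permutations of bounded support and $t$ as a long rotation, a device which goes back to B.~H.~Neumann~\cite{Neumann}. We use two classical theorems.
\begin{itemize}
\item Free groups are residually finite $p$-groups, for each prime~$p$ \cite{Iwasawa}.
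\item (Jordan) A primitive subgroup of $\Sym(n)$ containing a cycle of prime length $p\le n-3$ contains $\Alt(n)$ \cite[Theorem~13.9]{Wielandt}.
\end{itemize}
Permutations act on the left.

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Fix a finite $2$-group and a finite $3$-group, each with a generating $d$-tuple of girth greater than~$g$. Let $(Q,\mathbf q)$ be the one whose order $u:=|Q|$ makes $n-u$ odd. Let $\ell$ be given by Lemma~\ref{lem:zero}, and let $p$ be the least prime with $p\ge u+3$. In particular $p\nmid6u$. These data depend only on $d$, $g$ and the parity of~$n$. Put
\[
 k:=\Bigl\lfloor\frac n{5du^2+p+2}\Bigr\rfloor,\qquad L:=5duk,\qquad L':=n-uL\ge(p+2)k,
\]
and assume that $n$ is so large that $k\ge2g+2$ and $n\ge p+3$.

\smallskip\noindent\emph{The generators.}
We work in $H:=\Sym(\Omega)$, where
\[
 \Omega:=(Q\times\ZZ_L)\sqcup\ZZ_{L'}
\]
has $n$ points. Let $Q$ act on $Q\times\ZZ_L$ by left multiplication on the first coordinate, and trivially on~$\ZZ_{L'}$. Let $t$ add~$1$ in $\ZZ_L$ and in~$\ZZ_{L'}$. It commutes with~$Q$.

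In $\ZZ_{L'}$, mark the points $y_0:=0$, $y_1:=k$, and $y_j:=jk+1$ for $2\le j\le p-u+1$. Their mutual cyclic distances are at least~$k$. The set
\[
 \Delta:=(Q\times\{0\})\cup\{y_0,\ldots,y_{p-u-1}\}
\]
is $Q$-invariant, has $p$ elements, and contains $y_0,y_1,y_2$. Let $\tau$ be the transposition of the two remaining marked points.

For $2\le i\le d$, let $\alpha_i$ be the product of a $2$-cycle and a disjoint $3$-cycle on the five points
\[
 \bigl(1,(5(i-2)+j)k\bigr)\in Q\times\ZZ_L,\qquad1\le j\le5.
\]
The conjugates $x\alpha_ix^{-1}$, for $x\in Q$ and $2\le i\le d$, have order~$6$. Their supports are pairwise disjoint and avoid $\Delta\cup\ZZ_{L'}$. They generate a group $V\cong\ZZ_6^{(d-1)u}$, and
\[
 C:=V\times\Sym(\Delta)\times\langle\tau\rangle
\]
is normalized by $Q$. Its order is $2\cdot6^{(d-1)u}p!$, regardless of~$k$.

Choose $\beta\in\Sym(\Delta)$ such that $\beta q_2q_1^{-1}$ restricts to a $p$-cycle on~$\Delta$. Set $s_i:=c_iq_it$, where
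\[
 c_1:=1,\qquad c_2:=\alpha_2\beta\tau^{\eps_2},\qquad c_i:=\alpha_i\tau^{\eps_i}\quad(3\le i\le d),
\]
and the exponents $\eps_i\in\{0,1\}$ are chosen as follows. Since $u$ divides $L$, the permutation $s_1=q_1t$ has $u$ cycles of length~$L$ and one of length~$L'$. Its sign is $(-1)^{n-u-1}=1$. We choose the $\eps_i$ so that $s_2,\ldots,s_d$ are all even if $G=\Alt(n)$, and all odd if $G=\Sym(n)$.

\smallskip\noindent\emph{The girth.}
Apply a non-empty reduced word of length at most $g$ in the $s_i^{\pm1}$ to the point $(1,\lfloor k/2\rfloor)$, one letter at a time. The second coordinate stays strictly between $0$ and~$k$, where $C$ acts trivially. So the first coordinate of the image is the value of the same word at $q_1,\ldots,q_d$. This is not~$1$, and the word is non-trivial in~$H$.

\smallskip\noindent\emph{The group generated.}
Let $G':=\langle s_1,\ldots,s_d\rangle$. The permutation $s_2s_1^{-1}=c_2q_2q_1^{-1}$ acts on $\Delta$ as a $p$-cycle. Outside $\Delta$ it agrees with an element of $(V\times\langle\tau\rangle)Q$. The $u$-th power of such an element lies in $V\times\langle\tau\rangle$, which has exponent~$6$. Hence $\pi:=(s_2s_1^{-1})^{6u}\in G'$ is a $p$-cycle with support~$\Delta$. Every cycle of $s_1$ meets~$\Delta$, so $G'$ is transitive.

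Let $X\ni y_0$ be a block of $G'$ with $|X|\ge2$. If $\pi X\ne X$, then $X,\pi X,\ldots,\pi^{p-1}X$ are pairwise disjoint, because $p$ is prime. They would all lie in the support of~$\pi$, which has only $p$ points. So $\pi X=X$, and $\Delta\subseteq X$. Next,
\[
 s_1^ky_0=y_1\qquad\text{and}\qquad s_1^{k+1}y_1=y_2,
\]
so both $s_1^k$ and $s_1^{k+1}$ preserve the block~$X$. Then $s_1$ preserves it too, and $X=\Omega$. Thus $G'$ is primitive. By Jordan's theorem and our choice of signs, $G'=G$.

\smallskip\noindent\emph{The eigenvalues.}
The group $C$ moves only marked points of $\ZZ_{L'}$ and points of $Q\times k\ZZ_L$. Since $k$ divides~$L$, the images of this set under $1,t,\ldots,t^{k-1}$ are pairwise disjoint. This gives hypothesis~(a) of Lemma~\ref{lem:lamps}. For~(b), take $\chi_\sigma$ trivial on $\Sym(\Delta)\times\langle\tau\rangle$, and let $\chi_\sigma(x\alpha_ix^{-1}):=\sigma(x,i)$ for $i\ge2$. The condition for $i=1$ holds because $c_1=1$ and $\sigma$ is normalized.

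Now $\Cay(H,\mathbf s)$ consists of one or two copies of $\Cay(G,\mathbf s)$. The proportion of non-zero eigenvalues of the latter is therefore at most $(1-|C|^{-\ell})^{\lfloor k/\ell\rfloor}$. Here $|C|$ and $\ell$ are bounded in terms of $d$ and~$g$, while $k$ grows linearly with~$n$. This proves the theorem.
\end{proof}

\section{Determinants and the oriented Kesten--McKay law}\label{sec:det}
\subsection{Determinants.}
Let $a_d:=e_1+\cdots+e_d$, viewed in the von Neumann algebra of~$F_d$. By definition of the Brown measure, the spectral measure of $|a_d-z|$ satisfies
\[
 \int\log x\;\mu_{|a_d-z|}(\dd x)=\int\log|z-\lambda|\,\mu_{T_d}(\dd\lambda)=:U(|z|).
\]
By~\eqref{eq:okm}, the centered disc of radius $r\le\sqrt d$ has mass $(d-1)r^2/(d^2-r^2)$. By rotation invariance this mass equals $rU'(r)$, and $U(\sqrt d)=\log\sqrt d$. Since the mass is less than~$1$ for $r<\sqrt d$, we obtain
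\begin{equation}\label{eq:potential}
 U(r)=\frac12\log d+\frac{d-1}2\log\frac{d^2-d}{d^2-r^2}>\log r,\qquad0<r<\sqrt d.
\end{equation}
The value at $r=1$ can also be found in~\cite{BenAribi}.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We use the tower built in the proof of Theorem~\ref{thm:tower}, and the blocks~$B$ of Lemma~\ref{lem:cover}. If $B$ is nilpotent, then $\pdet(I+B)=|\det(I+B)|=1$. In all cases $\pdet(I+B)\le(d+1)^v$. Moreover, $\pdet(I+A_n)^2$ is, up to sign, a non-zero coefficient of the characteristic polynomial of the integer matrix $(I+A_n)^*(I+A_n)$. Therefore
\[
 1\le\pdet(I+A_n)^{1/|G_n|}\le(d+1)^{1/n}.
\]

Let $\theta$ be the automorphism of $F_d$ which inverts each~$e_i$. The group $F_d\rtimes\langle\theta\rangle$ is the free product of the $d+1$ groups of order two generated by $\theta,e_1\theta,\ldots,e_d\theta$. Its Cayley graph is the $(d+1)$-regular tree, in which $x\in F_d$ is adjacent to $x\theta,xe_1\theta,\ldots,xe_d\theta$. Hence $\nu_{d+1}$ is the symmetrization of $\mu_{|1+a_d|}$, and \eqref{eq:potential} at $r=1$ gives the stated value of the integral.

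Finally, the subgroup $R$ used at step $n$ consists of the elements of $N_{n-1}\cap J_n$ whose exponent sum is divisible by~$k$. By induction, $R$ and $N_n$ are $\theta$-invariant. The Cayley graph of $G_n\rtimes\ZZ_2$ with respect to the images of the above involutions is then bipartite with biadjacency matrix $I+A_n$. Its girth tends to infinity because the $N_n$ decrease to~$\{1\}$.
\end{proof}

\begin{remark}\label{rem:two}\normalfont
When $d$ is even, $\pdet$ can be replaced by the absolute value of the ordinary determinant, at the cost of using a tower which is only cofinal among the quotients that are $2$-groups.

Indeed, let $Q$ be a $2$-group, and play the game of Lemma~\ref{lem:zero} on $\ZZ^Q$ with twists valued in $\{\pm1\}$. Choosing the signs in~\eqref{eq:move} greedily ensures that $\|f\|_\infty$ never increases. The element $q_1+\cdots+q_d$ lies in the augmentation ideal of $\mathbb F_2[Q]$, which is nilpotent. So there is $j$ such that every product of $j$ matrices $A_\sigma$ has even entries. The vector $f$ thus stays bounded while becoming divisible by arbitrarily high powers of~$2$, and it reaches~$0$.

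Now repeat the construction of the tower with $\ZZ_2$ in place of~$\ZZ_6$, with $k$ a power of~$2$, and with $J_n$ the intersection of the normal subgroups of index dividing~$2^n$. Each $G_n$ is then a $2$-group. So $A_n$ is nilpotent modulo~$2$, and $\det(I+A_n)$ is odd.
\end{remark}

\subsection{The oriented Kesten--McKay law.}
Let us locate the step at which the approach outlined in \cite[Section~3.2]{DOS} breaks down for the tower of Theorem~\ref{thm:tower}. By~\eqref{eq:star}, the singular value distribution of $A_n-z$ converges to $\mu_{|a_d-z|}$ for every~$z$. However, for $0<|z|<\sqrt d$, property~(i) and~\eqref{eq:potential} give
\[
 \limsup_{n\to\infty}\frac1{|G_n|}\log|\det(A_n-z)|\le\log|z|<U(|z|).
\]
The logarithm is thus not uniformly integrable for these distributions, even at the shifts where the polynomial bound~(ii) holds. In the random setting, He and Huang~\cite{HH} combine bounds on the two smallest singular values with an estimate of the singular value distribution at polynomially small scales. Our example shows that local convergence and vertex-transitivity cannot replace an estimate of the latter kind.

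The collapse is not caused by finiteness either. Although the star moments of a Cayley digraph determine its Brown measure, this dependence is discontinuous at~$T_d$ among infinite Cayley digraphs as well.

\begin{proposition}
For all $d\ge2$ and $g\ge1$, there is an infinite group with a generating $d$-tuple~$\mathbf s$ of girth greater than~$g$ such that the Brown measure of $a:=s_1+\cdots+s_d$ is~$\delta_0$.
\end{proposition}
\begin{proof}
Take a finite group $Q$ with a $d$-tuple $\mathbf q$ of girth greater than~$g$, and let
\[
 H:=\Bigl(\bigoplus_{Q\times\ZZ\times[d]}\ZZ_6\Bigr)\rtimes(Q\times\ZZ),
\]
the action being by left translation. Let $t$ be the generator of~$\ZZ$, let $C$ consist of the elements supported on $Q\times\{0\}\times[d]$, and put $c_i:=\delta_{(1,0,i)}$. Projecting to $Q\times\ZZ$ shows that the $s_i:=c_iq_it$ generate an infinite group and have girth greater than~$g$. The star moments of $a$, and hence its Brown measure, are the same in this subgroup as in~$H$.

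Lemma~\ref{lem:lamps} applies for every $k$. In the von Neumann algebra of~$H$, the projection onto $\ker a^k$ therefore has trace tending to~$1$. This kernel is $a$-invariant, and $a$ is nilpotent on it. Given an invariant projection~$P$, the Brown measure of $a$ is the mixture of those of its compressions to $P$ and $1-P$, weighted by their traces \cite[Proposition~2.24]{HS}. So the Brown measure has mass~$1$ at~$0$.
\end{proof}

Our constructions have two limitations. The girth grows very slowly with the size of the group, because the length $k$ is taken exponentially large in~$\ell$. Also, the digraphs are not expanders: they cover either a long directed cycle or a digraph on $\Omega$ containing a long path along which all generators agree. We do not know whether Cayley digraphs with girth tending to infinity must obey the law~\eqref{eq:okm} when they have a uniform spectral gap, or when their girth is logarithmic in their size.

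\end{document}
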